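# Effective Sample Size Turns Pseudo Posterior Weights into Confidence Sets: Sharp Temperatures under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Summary Pseudo Posteriors (VSPP) weight a bank of simulator parameters by the distance between their summaries and a target vector. The weights come with no coverage guarantee. We show that their effective sample size (ESS) provides one. Suppose the target is independent of the bank and has sub-Gaussian error with known scale σ. At any temperature h ≥ 2σ, the parameters whose population summaries receive weight at least δ/ESS cover the entire identified set with probability at least 1 − δ. This holds in finite samples, for every bank and every number of summaries, without smoothness or identification conditions. The result is exact: worst-case coverage equals 1 − δ at h = 2σ and equals zero at every lower temperature. We find the critical temperature for every finite Rényi order other than one, under both sub-Gaussian and Gaussian noise. We also bound the size of the set by a local dimension of the bank, and we extend the guarantee to general Gibbs posteriors under a two-sided moment condition.

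## 1 Introduction

When a simulator has no tractable likelihood, its parameters can still be ranked by how well they reproduce a few observed summaries. Farahi, Rose and Torrey (2026) do this with the mean residual from a scaling relation. The VSPP paper (VSPP, 2026) allows a vector of residual summaries and converts a quadratic mismatch into weights at a temperature h. It proves that the weights concentrate on a parameter set, which may be a ridge or a manifold. It measures their concentration by the ESS and by the size of a 95% high-weight set.

That paper leaves open which parameters the weights allow one to rule out. It cautions that high-weight sets need not be confidence sets, and it lists calibration of h as future work. Standard calibration arguments use a quadratic approximation to the loss near an identified point. VSPP is meant for settings where this approximation fails: identification is weak, summaries are numerous, and the prior is a finite bank.

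We show that one rule covers all of these settings. If the target has sub-Gaussian error of scale σ and is independent of the bank, take h = 2σ and report

$$C(\delta)=\{\theta:\ w(\theta)\ge \delta/\mathrm{ESS}\},\tag{1}$$

where w(θ) is the weight assigned to the population summary of θ. The classical mixture argument justifies only the cutoff δ/N, where N is the bank size. That cutoff charges for every candidate, including those the data reject outright. The ESS counts only the candidates that remain competitive. It is computed from the same data as the weights, and we determine exactly when this reuse is valid.

We make three contributions.

1. **Methodology.** Section 3 defines (1) and a family of related cutoffs indexed by a Rényi order. They use the existing weights and need no data splitting or calibration runs.

2. **Theoretical guarantees.** Section 4 proves coverage and identifies the critical temperatures. For (1), these are h² = 4σ² under sub-Gaussian noise and h² = 3σ² under Gaussian noise. Below them, coverage can tend to zero even when δ is exponentially small in the number of summaries. We also compare the number of retained candidates with that of any valid procedure given noisier data.

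3. **Other noise laws and losses.** Summaries with only three moments give coverage up to an explicit error that does not depend on the bank. A two-sided exponential moment condition gives finite-sample coverage for general losses and arbitrary priors. Section 5 works out examples.

## 2 Related work

**Calibrating generalized posteriors.** Loss-based updates (Bissiri et al., 2016) require a temperature. Chernozhukov and Hong (2003) obtain asymptotic coverage under point identification and an information equality. Syring and Martin (2019) tune the temperature by the bootstrap. Farahi, Zhou and Vashistha (2026) show empirically that the coverage of a related pseudo posterior depends strongly on temperature. Other methods calibrate a statistic with additional simulations (Tang and Allen, 2026).

**Weak and partial identification.** The closest procedure is that of Chen, Christensen and Tamer (2018). They cut a criterion at a quasi-posterior quantile and prove asymptotic coverage of the identified set under regularity conditions. Stock and Wright (2000) need no identification, but their critical value grows with the number of moments. Andrews and Mikusheva (2016) adapt to the model through conditional simulation in a Gaussian limit. Our guarantee is nonasymptotic and needs only an upper bound on the noise.

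**E-values and Bayes factors.** An e-value is a nonnegative statistic with expectation at most one. Mixture likelihood ratios (Robbins, 1970; Grünwald, 2023) are e-values and give the cutoff δ/N. Universal inference avoids this prior penalty by splitting the data (Wasserman et al., 2020; Dunn et al., 2023), as does its extension to risk minimizers (Dey et al., 2024). Splitting is generally unavailable when only a published target is known. Our statistic is a ratio of two tempered marginal likelihoods, like the posterior and fractional Bayes factors of Aitkin (1991) and O'Hagan (1995). For quadratic losses, we characterize the pairs of powers that make this ratio an e-value for every prior.

**Exponential weights and localization.** Leung and Barron (2006) and Dalalyan and Tsybakov (2008) bound the expected risk of exponential weights. Their Gaussian temperature is h² = 2σ² in our notation. The closest technique is that of Catoni (2007), who localizes the prior using the unknown risk and measures complexity by comparing Gibbs measures at two temperatures. We borrow this idea, and the proof of Theorem 6 is a short variant of it. The sharp constants need a localization defined by a fixed point and a separate Gaussian argument. The latter uses a correlated copy of the noise, as in randomized splitting (Rasines and Young, 2023). Our size bounds adapt the pairwise-distance bounds of Kolchinsky and Tracey (2017). To our knowledge, the ESS rule, its exact worst-case coverage and the critical temperatures are new.

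## 3 Methodology

**Bank and weights.** Fix a reference relation, K summary functions and a positive definite matrix Λ, and write $\|v\|_\Lambda^2=v^\top\Lambda v$. Let $s(\theta)\in\mathbb R^K$ be the population summary and t the target. The bank consists of parameters $\theta_1,\dots,\theta_N$ with stored summaries $s_1,\dots,s_N$. These may be noisy batch averages. Set

$$\ell(\theta)=\|s(\theta)-t\|_\Lambda^2,\qquad \ell_j=\|s_j-t\|_\Lambda^2,$$

$$w_j=\frac{e^{-\ell_j/2h^2}}{\sum_i e^{-\ell_i/2h^2}},\qquad w(\theta)=\frac{e^{-\ell(\theta)/2h^2}}{\sum_i e^{-\ell_i/2h^2}}.$$

The $w_j$ are the VSPP weights. The function w places any parameter on the same scale, whether or not it is in the bank.

**Cutoffs.** For r ≥ 0 with r ≠ 1, define

$$N_r=\Big(\sum_j w_j^r\Big)^{1/(1-r)},\qquad C_r(\delta)=\big\{\theta:\ w(\theta)\ge \delta^{1/|1-r|}/N_r\big\}.\tag{2}$$

Here $\log N_r$ is the Rényi entropy of the weights. Thus $N_0=N$ gives the mixture cutoff, and $N_2=\mathrm{ESS}$ gives (1).

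> **Algorithm 1: ESS confidence set**
> 1. Obtain a noise scale σ as in Assumption B below, and set h = 2σ.
> 2. Compute $\ell_1,\dots,\ell_N$.
> 3. Set $Q=2h^2\log\{\sum_je^{-\ell_j/2h^2}\big/(\delta\sum_je^{-\ell_j/h^2})\}$.
> 4. Return $C_2(\delta)=\{\theta:\ell(\theta)\le Q\}$.

**Finite batches.** Simulation error in the bank does not affect the validity of Q. It matters only when evaluating s(θ) at the parameter being tested. Suppose an estimate $\hat s(\theta)$ is within $\varrho$ of s(θ) in Λ-norm with probability 1 − δ′. By the triangle inequality, accepting θ when $\|\hat s(\theta)-t\|_\Lambda\le\sqrt Q+\varrho$ loses at most δ′ in coverage of that parameter.

## 4 Theoretical guarantees

We state coverage first, followed by sharpness, size and extensions. Appendix A contains the proofs.

### 4.1 Identified set and assumptions

We treat the target as a noisy measurement of $s^\star=\mathbb E\,t$. The identified set is $\Theta^\dagger=\{\theta:s(\theta)=s^\star\}$. Its members share the loss $\ell^\star=\|s^\star-t\|_\Lambda^2$ and the corresponding weight $w^\star$.

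**Assumption A (Independent design).** The reference relation, summary functions, Λ, h and the bank are independent of the error in t. We condition on them throughout.

**Assumption B (Sub-Gaussian target).** For all $v\in\mathbb R^K$,
$$\mathbb E\exp\{v^\top\Lambda(t-s^\star)\}\le\exp(\sigma^2\|v\|_\Lambda^2/2).$$

**Assumption B′ (Gaussian target).** The target is Gaussian with covariance at most $\sigma^2\Lambda^{-1}$.

Assumption B′ implies Assumption B. Both allow correlated summaries with a diagonal Λ. We assume nothing about the map s, and the bank need not come near $\Theta^\dagger$.

### 4.2 Main results

Define $E_r=(w^\star N_r)^{-|1-r|}$. Then $\Theta^\dagger\subseteq C_r(\delta)$ whenever $E_r\le1/\delta$. Define also

$$\kappa(r)=\begin{cases}1/(1-r),&0\le r\le 1/2,\\ 4r,&1/2\le r\le1,\\ 4,&1\le r\le2,\\ r^2/(r-1),&r\ge2.\end{cases}$$

**Theorem 1 (Coverage for every bank).** *Let r ≥ 0 with r ≠ 1, and suppose Assumption A holds. Suppose also that either*

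- *Assumption B holds and $h^2\ge\kappa(r)\sigma^2$, or*
- *Assumption B′ holds and $h^2\ge(1+r)\sigma^2$.*

*Then $\mathbb E\,E_r\le1$. Consequently $P\{\Theta^\dagger\subseteq C_r(\delta)\}\ge1-\delta$ for every δ ∈ (0,1).*

The case r = 0 is the classical mixture bound. For r = 2, the theorem says that $1/(w^\star\,\mathrm{ESS})$ is an e-value when h ≥ 2σ.

Under misspecification, $\Theta^\dagger$ may be empty. The proof then still applies to the parameters whose summary is the Λ-projection of $s^\star$ onto a closed convex set containing $s_1,\dots,s_N$.

Ordinary high-weight sets are not valid at any temperature. Take K = 1 and $t\sim N(0,\sigma^2)$. Let the bank hold the true parameter and 99 candidates with summary ε > 0. As ε ↓ 0, the 95% set omits the truth with probability tending to 1/2. Lowering its cutoff by a fixed factor repairs this. Let $w_{(\gamma)}$ be the smallest weight in the high-weight set of mass γ ∈ (0,1).

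**Corollary 2 (High-weight sets, ranks and general priors).** *Suppose the conditions of Theorem 1 hold with r > 1.*

*(a) The set $\{\theta:w(\theta)\ge(\gamma\delta)^{1/(r-1)}w_{(\gamma)}\}$ contains $\Theta^\dagger$ with probability at least 1 − δ.*

*(b) If r = 2 and a bank member has stored summary $s^\star$, its rank by weight satisfies $\mathbb E[\mathrm{rank}/\mathrm{ESS}]\le1$.*

*(c) Let π be a fixed σ-finite prior for which $\Pi(d\theta)\propto e^{-\ell(\theta)/2h^2}\pi(d\theta)$ is almost surely a probability measure. Then*
$$\mathbb E\int\exp\Big\{\frac{(r-1)(\ell^\star-\ell(\theta))}{2h^2}\Big\}\,\Pi(d\theta)\le1.$$

Some r > 1 is available whenever h² ≥ 4σ² under Assumption B, and whenever h² > 2σ² under Assumption B′. By part (c), a single draw θ′ from Π is enough for calibration. For h ≥ 2σ, the set $\{\theta:\ell(\theta)\le\ell(\theta')+2h^2\log(1/\delta)\}$ has coverage at least 1 − δ.

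The next result shows that these constants cannot be improved. Its examples have Λ = I and exact stored summaries, and their banks contain the true parameter $\theta^\star$.

**Theorem 3 (The level and temperatures are exact).**

*(a) Let h = 2σ and δ ∈ (0,1). Over all K, all banks and all targets satisfying Assumptions A and B, the infimum of $P\{\Theta^\dagger\subseteq C_2(\delta)\}$ equals 1 − δ.*

*(b) Let r ≠ 1 and $h^2<\kappa(r)\sigma^2$. There are c > 0 and examples satisfying Assumptions A and B, one for each K, such that*
$$P\{\theta^\star\in C_r(e^{-cK})\}\to0\quad\text{as }K\to\infty.$$
*The same holds under Assumption B′ when $h^2<(1+r)\sigma^2$.*

*(c) Let h² < 4σ². There are c > 0 and examples satisfying Assumptions A and B such that $P\{w^\star\ge e^{-cK}w_{(\gamma)}\}\to0$ for every γ ∈ (0,1). The same holds under Assumption B′ when h² < 2σ².*

Parts (b) and (c) include h = σ with Gaussian noise of covariance σ²I, where the weights are the exact Bayesian posterior given t.

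We next bound the size of the set. Put

$$\Phi(c)=\sum_j\exp\Big\{-\frac{c\,\|s_j-s^\star\|_\Lambda^2}{2\sigma^2}\Big\},\qquad d^\star=\log_2\frac{\Phi(3/16)}{\Phi(3/4)}.$$

The local dimension $d^\star$ measures how much bank mass a Gaussian window at $s^\star$ gains when its width doubles. It equals p when the sum is replaced by Lebesgue measure on a p-dimensional affine set through $s^\star$.

**Theorem 4 (Resolution and list size).** *Suppose Assumptions A and B hold and h = 2σ.*

*(a) For every fixed θ,*
$$P\{\theta\in C_2(\delta)\}\le\Big[\frac{2^{d^\star}}{\delta}\exp\Big\{-\frac{\|s(\theta)-s^\star\|_\Lambda^2}{16\sigma^2}\Big\}\Big]^{2/5}.$$

*(b) Let J be uniform on {1,…,N}, and suppose Assumption B holds given J with $s^\star=s_J$. Fix ε ∈ (0,1] and η ∈ (0,1). A competing procedure observes $t'\sim N(s_J,\,11\varepsilon^{-1}\sigma^2\Lambda^{-1})$ and returns a list $\mathcal L$ with $P(J\in\mathcal L)\ge1-\delta'$. Then, with probability at least $1-\delta'-3\eta$,*
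$$\#\{j:w_j\ge\delta/\mathrm{ESS}\}\ \le\ \frac{\mathrm{ESS}}{\delta}\ \le\ \frac1\delta\Big(\frac{|\mathcal L|}{\eta^3}\Big)^{1+\varepsilon}.$$

By part (a), a parameter is excluded with high probability once its squared summary distance exceeds a large multiple of $\sigma^2\{1+d^\star+\log(1/\delta)\}$. The bank and the number of summaries enter only through $d^\star$ and σ. Part (b) holds for every bank geometry. It shows that the ESS tracks the smallest valid list size, up to the stated changes in noise level and exponent.

Raw residual moments are usually not sub-Gaussian. Three finite moments give approximate coverage.

**Proposition 5 (Averaged summaries).** *Suppose Assumption A holds. Let t be the average of n i.i.d. copies of a vector g with mean $s^\star$ and nonsingular covariance $\Sigma\preceq n\sigma^2\Lambda^{-1}$. If h ≥ 2σ, then for every bank,*
$$P\{\Theta^\dagger\subseteq C_2(\delta)\}\ge1-\delta-\frac{42K^{1/4}+16}{\sqrt n}\,\mathbb E\big|\Sigma^{-1/2}(g-s^\star)\big|^3.$$

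Finally, the loss need not be quadratic. Let L(θ) be any real-valued random loss, fix $\theta^\star$, and put $\Delta_\theta=L(\theta^\star)-L(\theta)$. For a learning rate α, use the weights $w(\theta)=e^{-\alpha L(\theta)}/\sum_ie^{-\alpha L(\theta_i)}$ and $w_j=w(\theta_j)$ in (2).

**Theorem 6 (General losses).** *Fix a bank, r > 1 and τ > 0. Suppose that every bank member θ satisfies*
$$\big(\mathbb E\,e^{\tau\Delta_\theta}\big)^r\ \mathbb E\,e^{-\tau\Delta_\theta}\le1.\tag{3}$$
*If α = τ/(r+1), then $P\{\theta^\star\in C_r(\delta)\}\ge1-\delta$.*

*If L is jointly measurable and (3) holds for all θ, then every proper Gibbs posterior $\Pi\propto e^{-\alpha L}\pi$ with a fixed σ-finite prior satisfies*
$$\mathbb E\int e^{(r-1)\alpha\Delta_\theta}\,\Pi(d\theta)\le1.$$

Condition (3) involves one parameter at a time. It requires no entropy bound and no prior mass near $\theta^\star$.

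## 5 Worked cases

### 5.1 Affine summaries

Suppose the prior induces Lebesgue measure on a p-dimensional affine set of summaries containing $s^\star$. The dimension of θ may exceed p, as it does along a ridge. A Gaussian integral turns Corollary 2(c) with r = 2 into the confidence set
$$\ell(\theta)-\min\ell\ \le\ h^2\{p\log2+2\log(1/\delta)\}.$$
At h² = 3σ², the leading term is 2.08pσ². For comparison, it is pσ² for the exact chi-squared set, about 4pσ² for a single split likelihood ratio, and about 1.5pσ² for repeated splitting (Dunn et al., 2023). The ESS rule therefore costs a constant factor when these alternatives are available. The mixture cutoff with a fixed smooth prior has a term of order $p\sigma^2\log(1/\sigma)$ as σ ↓ 0.

### 5.2 Bounded and kernel summaries

Suppose t averages n i.i.d. vectors with $\|g\|_\Lambda\le1$. Hoeffding's lemma gives Assumption B with σ² = 1/n, so $h=2/\sqrt n$ is valid for every simulator. Loss differences within a bank depend only on a finite-dimensional projection of t. The result therefore also holds for Hilbert-valued summaries, including MMD-Bayes (Chérief-Abdellatif and Alquier, 2020) with a kernel bounded by one.

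### 5.3 Risk minimizers and fractional posteriors

Let L be a sum of n i.i.d. losses. Suppose each excess loss over $\theta^\star$ has mean $\mu_\theta\ge0$, has variance at most $V\mu_\theta$, and lies within B of its mean. This is the Bernstein condition used for fast rates (Grünwald and Mehta, 2020). Since $e^x\le1+x+(e-2)x^2$ for x ≤ 1, we have for τB ≤ 1
$$2\log\mathbb Ee^{\tau\Delta_\theta}+\log\mathbb Ee^{-\tau\Delta_\theta}\le n\tau\mu_\theta\{3(e-2)\tau V-1\}.$$
Hence (1) is a finite-sample confidence set for the risk minimizer whenever $\alpha\le\min\{1/(3B),1/(7V)\}$.

Now let L be the negative log likelihood of a well-specified model with positive densities, and let τ < 1. In terms of Rényi divergences, (3) reads
$$D_{1+\tau}(P_{\theta^\star}\|P_\theta)\le r\,D_{1-\tau}(P_{\theta^\star}\|P_\theta).$$
For i.i.d. data, this condition does not depend on n.

## 6 Discussion

At or above the critical temperature, the ESS is a valid substitute for the number of candidates in the bank. Below it, a large family of candidates can fit the noise and displace the true parameter. Neither critical temperature depends on the simulator or on the number of summaries. Redundant summaries affect validity only by increasing σ.

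The guarantees have limits. A bound on the noise scale must be known. A reference relation or weighting matrix fitted to the same observations as t violates Assumption A, as does a bank adapted to t. We do not cover best matching parameters of nonconvex misspecified models.

The lower-tail factor in (3) cannot simply be dropped. Let one observation be uniform on {1,…,N}, and let $\theta_j$ put almost all its mass on j. Log loss then gives $\mathbb Ee^{\Delta_\theta}=1$, but $w(\theta^\star)\,\mathrm{ESS}$ is approximately $N^{-\alpha}$.

Two questions remain open. One is whether enlarged high-weight sets are valid at exactly h² = 2σ² under Gaussian noise. The other is whether σ and Λ can be estimated from the target's own sample with a comparably exact guarantee.

# Appendix

## A Proofs of the results in Section 4

Put
$$W=\Lambda^{1/2}(t-s^\star)/\sigma,\qquad u_j=\Lambda^{1/2}(s_j-s^\star)/\sigma,\qquad \beta=\sigma^2/h^2.$$
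Assumption B says that $\mathbb Ee^{\langle W,v\rangle}\le e^{|v|^2/2}$ for all v. Define
$$X_j=\frac{\ell^\star-\ell_j}{2\sigma^2}=\langle W,u_j\rangle-R_j,\qquad R_j=\frac{|u_j|^2}{2},\qquad Z(c)=\sum_je^{cX_j}.$$
Then $w_j=e^{\beta X_j}/Z(\beta)$ and $w^\star=1/Z(\beta)$. Substitution gives
$$E_r=\frac{Z(a)}{Z(b)},\qquad a=\beta\max(1,r),\quad b=\beta\min(1,r).\tag{4}$$
Here 0 ≤ b < a. Let $\bar a=\max(a,1/2)$. Checking the four ranges of r shows that
$$h^2\ge\kappa(r)\sigma^2\iff b\le\bar a(1-\bar a),\qquad h^2\ge(1+r)\sigma^2\iff a+b\le1.\tag{5}$$

### A.1 Proof of Theorem 1

The proof uses only $R_j\ge|u_j|^2/2$. We begin with two deterministic inequalities.

**Lemma 7 (Fixed-point localization).** *Let $c_1,\dots,c_N$ be continuous real functions on the probability simplex. There is a probability vector ρ, depending only on these functions, such that for all $x\in\mathbb R^N$ and all real a, b,*
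$$\frac{\sum_je^{ax_j}}{\sum_je^{bx_j}}\le e^{\bar c}\sum_j\rho_j\,e^{ax_j-b\bar x-c_j(\rho)},$$
*where $\bar x=\sum_j\rho_jx_j$ and $\bar c=\sum_j\rho_jc_j(\rho)$.*

*Proof.* Brouwer's theorem gives ρ with $\rho_j=e^{c_j(\rho)}/S$, where $S=\sum_ie^{c_i(\rho)}$. The numerator equals $S\sum_j\rho_je^{ax_j-c_j(\rho)}$. The denominator equals $S\sum_j\rho_je^{bx_j-c_j(\rho)}$, which is at least $Se^{b\bar x-\bar c}$ by Jensen's inequality. ∎

**Lemma 8 (Domination by a mixture).** *Let a > 0 and 0 ≤ b ≤ a(1−a). There are a probability vector ρ and vectors $v_j$, none depending on W, such that for every W,*
$$\frac{Z(a)}{Z(b)}\le F(W):=\sum_j\rho_j\,e^{\langle W,v_j\rangle-|v_j|^2/2}.$$

*Proof.* For a probability vector ρ, put
$$m=\sum_j\rho_ju_j,\qquad \bar R=\sum_j\rho_jR_j,\qquad v_j=au_j-bm.$$
Apply Lemma 7 with $x_j=X_j$ and $c_j(\rho)=|v_j|^2/2-aR_j+b\bar R$. The exponents in its sum become $\langle W,v_j\rangle-|v_j|^2/2$. Also,
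$$\bar c=\frac{a^2}{2}\sum_j\rho_j|u_j|^2-\Big(ab-\frac{b^2}{2}\Big)|m|^2-(a-b)\bar R\ \le\ (a^2-a+b)\bar R\ \le\ 0.\qquad∎$$

*Proof of Theorem 1.*

**Step 1: increasing a.** Suppose b < a ≤ a′. Jensen's inequality under the weights $e^{bX_j}/Z(b)$ gives
$$\frac{Z(a)}{Z(b)}\le\Big\{\frac{Z(a')}{Z(b)}\Big\}^{(a-b)/(a'-b)}.$$
The exponent lies in (0,1]. Hence $\mathbb E[Z(a')/Z(b)]\le1$ implies $\mathbb E[Z(a)/Z(b)]\le1$.

**Step 2: sub-Gaussian noise.** By (5), Lemma 8 applies to $(\bar a,b)$. Assumption B gives $\mathbb EF(W)\le1$. Step 1 and (4) then give $\mathbb EE_r\le1$.

**Step 3: Gaussian noise.** By (5) and Step 1, we may take a = 1 − b > b. Write W = TG, where G is standard Gaussian and T has operator norm at most one. Put $\tilde u_j=T^\top u_j$ and $\epsilon_j=R_j-|\tilde u_j|^2/2\ge0$. Define
$$F_c(x)=\sum_j\nu_j\,e^{c\langle x,\tilde u_j\rangle-c^2|\tilde u_j|^2/2},\qquad \nu_j=e^{-b\epsilon_j-ab|\tilde u_j|^2/2}.$$
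Since $ab+b^2=b$, we have $Z(b)=F_b(G)$. Since $ab+a^2=a$ and $a\epsilon_j\ge b\epsilon_j$, we have $Z(a)\le F_a(G)$.

Let $\chi=\sqrt{b/a}$ and $G'=\chi G+\sqrt{1-\chi^2}\,G''$, where G″ is an independent copy of G. The pair (G,G′) is exchangeable, and the Gaussian moment generating function gives $\mathbb E[F_c(G')\mid G]=F_{\chi c}(G)$. With $c=\sqrt{ab}$, it follows that
$$\mathbb E[F_c(G')\mid G]=F_b(G),\qquad \mathbb E[F_a(G)\mid G']=F_c(G').$$
The first identity and Jensen's inequality give $1/F_b(G)\le\mathbb E[1/F_c(G')\mid G]$. The second then yields
$$\mathbb E\,\frac{Z(a)}{Z(b)}\le\mathbb E\,\frac{F_a(G)}{F_b(G)}\le\mathbb E\,\frac{F_a(G)}{F_c(G')}=1.$$

In both cases, Markov's inequality gives $P(E_r>1/\delta)\le\delta$. ∎

**Misspecified targets.** Let $s^\circ$ be the Λ-projection of $s^\star$ onto a closed convex set containing the stored summaries. Replace $s^\star$ by $s^\circ$ in $u_j$ and $\ell^\star$, and keep W unchanged. Then
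$$R_j=|u_j|^2/2-(s^\star-s^\circ)^\top\Lambda(s_j-s^\circ)/\sigma^2\ge|u_j|^2/2,$$
so the same proof applies.

### A.2 Proof of Corollary 2

*Proof.* (a) The high-weight set has mass at least γ, so $\sum_jw_j^r\ge\gamma w_{(\gamma)}^{r-1}$. The stated set therefore contains $C_r(\delta)=\{\theta:w(\theta)^{r-1}\ge\delta\sum_jw_j^r\}$.

(b) At most $1/w^\star$ bank members have weight at least $w^\star$. Hence rank/ESS ≤ $E_2$.

(c) First let π have finite mass. Draw a bank i.i.d. from its normalization, independently of t, and store exact summaries. Given t, the strong law applies to Z(a)/N and Z(b)/N. Thus $E_r$ converges almost surely to the stated integral, and Fatou's lemma proves the bound.

For σ-finite π, restrict it to sets of finite mass that increase to Θ. The numerator and denominator converge monotonically, and the denominator has a finite positive limit. Apply Fatou's lemma again. ∎

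### A.3 Proof of Theorem 3

By rescaling, take σ = 1, Λ = I and $s^\star=0$, so that t = W. The sub-Gaussian examples use rare spikes.

**Lemma 9.** *Fix λ ∈ (0,1). For all large A, all $0\le q\le2\lambda e^{-A^2/2}$ and all real v,*
$$q\{\cosh(Av)-1\}\le e^{v^2/2}-1.$$

*Proof.* The left side is at most $\lambda e^{A|v|-A^2/2}\le\lambda e^{v^2/2}$. This suffices for $|v|\ge v_0$, where $(1-\lambda)e^{v_0^2/2}=1$. For $|v|\le v_0$, the left side is at most $qA^2e^{Av_0}v^2/2$. This is at most $v^2/2$ when A is large. ∎

*Proof of (a).* Theorem 1 gives the lower bound. For the upper bound, fix 0 < δ′ < δ and λ ∈ (δ′/δ, 1). Put $K=\lceil\delta'e^{A^2/2}/(2\lambda)\rceil$.

Let W be zero with probability 1 − δ′. Otherwise, let it be uniform on the 2K vectors $\pm Ae_i$, where $e_i$ are the coordinate vectors. For large A, Lemma 9 gives
$$\mathbb Ee^{\langle W,v\rangle}=1+\frac{\delta'}{K}\sum_i\{\cosh(Av_i)-1\}\le1+\sum_i(e^{v_i^2/2}-1)\le e^{|v|^2/2}.$$

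Put $y=A^{-1/2}$ and d = A − y. Let the stored summaries be the origin and the 2K vectors $\pm2de_i$. On the event W ≠ 0, one member has $X_j=2dy$, the origin has $X_j=0$, and all others have $X_j\le-2d^2$. Therefore
$$Z(1/2)\ge e^{dy},\qquad Z(1/4)\le1+e^{dy/2}+2Ke^{-d^2/2}.$$
As A → ∞, we have dy → ∞ and $2Ke^{-d^2/2}=\{\delta'/\lambda+o(1)\}e^{dy}$. Thus $E_2\ge\lambda/\delta'-o(1)$ on this event, which exceeds 1/δ for large A. Coverage is then at most 1 − δ′. Let δ′ ↑ δ. ∎

*Proof of (b) and (c).*

**Step 1: one coordinate.** We find a real variable ω with the required noise property, and D > 0, such that $Y=D\omega-D^2/2$ satisfies
$$\mathbb Ee^{aY}>\mathbb Ee^{bY}\ \text{ for part (b)},\qquad \mathbb E[Ye^{\beta Y}]>0\ \text{ for part (c)}.\tag{6}$$

For standard Gaussian ω, we have $\log\mathbb Ee^{cY}=c(c-1)D^2/2$. The first inequality holds when a + b > 1, and the second when β > 1/2. These are the stated Gaussian conditions.

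For the sub-Gaussian case, fix x > 0 and put A = xD and $q=e^{-A^2/2}$. Let ω equal each of ±A with probability q/2, and zero otherwise. Lemma 9 with λ = 1/2 shows that ω is sub-Gaussian with scale one for large D. For c ≥ 0,
$$D^{-2}\log\mathbb Ee^{cY}\ \longrightarrow\ \varphi(c)=-c/2+\max(0,\,cx-x^2/2)\quad\text{as }D\to\infty.$$

In part (b), condition (5) fails, which leaves two cases.

- If b > 1/4, choose x ∈ (1/2, 2b). Then φ has slope x − 1/2 > 0 on [b,∞), so φ(a) > φ(b).
- If b ≤ 1/4, then a > 1/2 and b > a(1−a). Choose x = a ≥ 2b. Then $\varphi(a)-\varphi(b)=(a^2-a+b)/2>0$.

In part (c), we have β > 1/4. Choose x ∈ (1/2, 2β), so that φ′(β) > 0. Pointwise convergence of convex functions implies convergence of their derivatives at this interior point of differentiability. In every case, (6) holds for large D. Fix such a D.

**Step 2: a product bank.** Let W have K independent coordinates distributed as ω, and put $Y_i=DW_i-D^2/2$. Index the bank by $j\in\{1,\dots,k\}^K$, where k ≥ 2. Let coordinate i of $s_j$ equal D if $j_i=1$, and zero otherwise. This bank contains the origin. With ε = 1/(k−1),
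$$\log E_r=\sum_{i=1}^K\log\frac{1+\varepsilon e^{aY_i}}{1+\varepsilon e^{bY_i}}.$$
By dominated convergence, the mean of each summand divided by ε tends to $\mathbb Ee^{aY}-\mathbb Ee^{bY}>0$ as ε ↓ 0. Fix k so that the mean μ is positive. The law of large numbers gives $P(E_r>e^{\mu K/2})\to1$, which proves (b).

**Step 3: high-weight sets.** Given W, draw an index j according to the weights. The events $j_i=1$ are independent, with probabilities $p_i=\varepsilon e^{\beta Y_i}/(1+\varepsilon e^{\beta Y_i})$. Hence $X_j$ has conditional mean $\sum_ip_iY_i$ and conditional variance at most $\sum_iY_i^2$.

By (6) and dominated convergence, $\mu'=\mathbb E[p_1Y_1]>0$ for some fixed large k. The law of large numbers and Chebyshev's inequality show that the total weight of $\{j:X_j\ge\mu'K/2\}$ tends to one in probability. When this weight is at least γ, we have $w_{(\gamma)}\ge e^{\beta\mu'K/2}w^\star$. This proves (c) with c = βμ′/4. ∎

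### A.4 Proof of Theorem 4

*Proof.* We first show that for c > 0,
$$\mathbb EZ(c)\le\Phi(c-c^2),\qquad \mathbb E[1/Z(c)]\le1/\Phi(c+c^2).\tag{7}$$
The first bound follows term by term from Assumption B. For the second, take $\rho_j\propto e^{-(c+c^2)|u_j|^2/2}$ and $m=\sum_j\rho_ju_j$. Jensen's inequality gives
$$Z(c)=\Phi(c+c^2)\sum_j\rho_je^{c\langle W,u_j\rangle+c^2|u_j|^2/2}\ge\Phi(c+c^2)\,e^{c\langle W,m\rangle+c^2|m|^2/2}.$$
Take reciprocals and apply Assumption B at v = −cm.

(a) Here β = 1/4. Put $u=\Lambda^{1/2}(s(\theta)-s^\star)/\sigma$ and $X=\langle W,u\rangle-|u|^2/2$. The event $\theta\in C_2(\delta)$ is
$$e^{X/4}\,Z(1/4)/Z(1/2)\ge\delta.$$
Apply Markov's inequality to the power 2/5, followed by Hölder's inequality:
$$P\{\theta\in C_2(\delta)\}\le\delta^{-2/5}\,(\mathbb Ee^{X/2})^{1/5}\,\{\mathbb EZ(1/4)\}^{2/5}\,\{\mathbb E[1/Z(1/2)]\}^{2/5}.$$
Now use $\mathbb Ee^{X/2}\le e^{-|u|^2/8}$ and (7).

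(b) The first inequality holds because the weights sum to one. Write $\Phi_J$ for Φ centered at $s_J$, and put $c=\varepsilon/(2+2\varepsilon)$. Then
$$\frac14=\frac{1+\varepsilon}{2}\,c+\frac{1-\varepsilon}{2}\cdot\frac12.$$
The function log Z is convex, and Z(1/2) ≥ 1 because $X_J=0$. Therefore
$$\mathrm{ESS}=\frac{Z(1/4)^2}{Z(1/2)}\le Z(c)^{1+\varepsilon}Z(1/2)^{-\varepsilon}\le Z(c)^{1+\varepsilon}.$$
Since ε/4 ≤ c ≤ 1/4, we have $c-c^2\ge3\varepsilon/16\ge2\varepsilon/11$. By (7), outside an event of probability at most η,
$$Z(c)\le\Phi_J(2\varepsilon/11)/\eta.\tag{8}$$

Let $p_j=P(J=j\mid t')$. Given J, the variable $1/p_J$ has the form Z(1), with standard Gaussian noise and with each $u_j$ multiplied by $\sqrt{\varepsilon/11}$. By (7), outside an event of probability at most η,
$$\Phi_J(2\varepsilon/11)\le1/(\eta p_J).\tag{9}$$

Conditioning on t′ and on any randomization of the competing procedure gives
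$$P\{J\in\mathcal L,\ |\mathcal L|\,p_J<\eta\}\le\eta.$$
Hence $1/p_J\le|\mathcal L|/\eta$ outside an event of probability at most δ′ + η. Combining this with (8) and (9) gives $Z(c)\le|\mathcal L|/\eta^3$ with probability at least 1 − δ′ − 3η. ∎

### A.5 Proof of Proposition 5

*Proof.* For r = 2 and β ≤ 1/4, the pair (a,b) = (2β,β) satisfies b ≤ a(1−a). Lemma 8 gives $E_2\le F(W)$ for a fixed convex function F. Coverage therefore holds when W lies in the convex set $\{F\le1/\delta\}$.

The covariance of W is at most I. By Markov's inequality, a centered Gaussian vector with that covariance lies in this set with probability at least 1 − δ.

Theorem 1.1 of Raič (2019) concerns independent centered vectors $\xi_i\in\mathbb R^K$ whose sum has identity covariance. It states that the law of the sum and the standard Gaussian law differ on any measurable convex set by at most $(42K^{1/4}+16)\sum_i\mathbb E|\xi_i|^3$. Apply it to $\xi_i=n^{-1/2}\Sigma^{-1/2}(g_i-s^\star)$. The vector W is a linear image of their sum, and linear preimages of convex sets are convex. ∎

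### A.6 Proof of Theorem 6

*Proof.* Put $x_j=\alpha\Delta_{\theta_j}$ and $\psi_j^\pm=\log\mathbb Ee^{\pm(r+1)x_j}$. By (3), both $\psi_j^+$ and $\psi_j^-$ are finite, and $r\psi_j^++\psi_j^-\le0$. Apply Lemma 7 with a = r, b = 1 and
$$c_j(\rho)=\frac{r\psi_j^++\sum_k\rho_k\psi_k^-}{r+1}.$$
Then $\bar c=\sum_j\rho_j(r\psi_j^++\psi_j^-)/(r+1)\le0$.

Hölder's inequality, with weight r/(r+1) on $e^{(r+1)x_j}$ and weight $\rho_k/(r+1)$ on each $e^{-(r+1)x_k}$, gives $\mathbb Ee^{rx_j-\bar x}\le e^{c_j(\rho)}$. Hence
$$\mathbb E\,\frac{\sum_je^{rx_j}}{\sum_je^{x_j}}\le1.$$
This ratio equals $\{w(\theta^\star)N_r\}^{-(r-1)}$, so Markov's inequality gives coverage. The statement for general priors follows from the strong law for nonnegative variables and Fatou's lemma, exactly as in Corollary 2(c). ∎
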